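# Wide ReLU Networks with Non-negative Output Weights: Adaptivity without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are usually fitted with far more hidden units than the data require, and a basic question is what the surplus units cost. If the regression function is a two-layer ReLU network with $k$ units in dimension $d$, an estimator that knows $k$ has squared error of order $kd/n$, up to logarithms. For networks of unrestricted width, the available guarantees either decay roughly like $n^{-1/2}$ or require a penalty together with well-separated true units. We show that with Gaussian inputs, requiring non-negative output weights is enough to recover the parametric rate. Least squares over networks of arbitrary width, with no penalty, norm constraint or tuning parameter, predicts as well as any non-negative network with $k$ units, up to an additive error of order $kd/n$ times a power of $\log n$. The model may be misspecified, the $k$ units may be arbitrarily close, and the rate is minimax optimal up to logarithms. The same argument gives the parametric rate for weight decay with unrestricted signs, provided that true units of opposite signs are separated. We show that this condition cannot be dropped.

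## 1 Introduction

Overparameterized neural networks are a standard tool for prediction, and their statistical behavior has been studied intensively in the last decade. The simplest case is the two-layer network with ReLU activation. Much of its theory is set in the teacher-student model, where the inputs are Gaussian, the regression function is a network with $k$ hidden units, and the fitted network may be much wider. Since $k$ is unknown in practice, one would like a wide network to perform as well as a network of the right size.

The existing guarantees are mainly of two kinds. Parameter counting gives a squared error of order $md/n$ for a fitted network of width $m$, so the rate $kd/n$ requires selecting or penalizing the width (Barron, 1994). Bounds based on the size of the weights do not depend on the width (Bartlett, 1998; Neyshabur et al., 2015; Bach, 2017), but with noisy labels they decay like $n^{-1/2}$, or with an exponent that tends to $1/2$ as $d$ grows (Parhi and Nowak, 2023). Wang and Lin (2023) combine the two kinds, with a fast term that still involves the fitted width. Sharper conclusions are known for regularized fits when the true units are orthogonal, well separated, or satisfy an isometry condition (Akiyama and Suzuki, 2021; Wang et al., 2022), as in the theory of sparse recovery over continuous dictionaries (Poon et al., 2023). Such conditions cannot be checked, and the best $k$-unit approximation of a general target need not satisfy them.

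A different source of regularity is the sign of the output weights. Networks with non-negative output weights are a common model in learning theory (Ge et al., 2018; Diakonikolas et al., 2020) and are the shallow case of input convex networks (Amos et al., 2017). Gamarnik et al. (2021) showed that they regularize themselves: any such network with a small training error has output weights of bounded sum, whatever its width. This gives them the slow, norm-based rate. It leaves open whether the sign constraint also makes a wide network adapt to the number of units that the problem needs.

This paper answers the question affirmatively. We prove that unpenalized least squares over non-negative networks of all widths satisfies an oracle inequality with leading constant one and a remainder of order $kd/n$, up to logarithms. To our knowledge, no parametric rate was previously known for this estimator in general dimension. The remainder is linear in both $k$ and $d$, and it does not depend on the angles between the units, their smallest weight, or the input covariance.

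Sign constraints are known to regularize in other settings, including sparse linear regression (Slawski and Hein, 2013; Meinshausen, 2013), estimation of positive semidefinite matrices (Slawski et al., 2015), and noiseless super-resolution on the line (Schiebinger et al., 2018). Univariate convex least squares adapts to the number of linear pieces (Guntuboyina and Sen, 2015; Bellec, 2018). These results do not extend directly to our problem. ReLU units form a continuum of nearly collinear predictors, so restricted eigenvalue conditions fail. Convexity of the fitted function is not enough either, because convex least squares loses parametric adaptivity in dimension five and higher (Kur et al., 2024).

Our main tool is a localization inequality. It says that if a non-negative network is close to a $k$-unit network, then its weight is concentrated near those $k$ units. The closest earlier result is due to Zhou et al. (2021), who prove such a statement for the population loss when the $k$ units are separated, with constants polynomial in $k$ and the inverse separation. We remove the separation and obtain the factor $\sqrt k$, which is what the optimal rate requires. The proof applies a regularized projection, of the kind used for support estimation by De Vito et al. (2014), to moment matrices of all orders. Diakonikolas and Kane (2020) used these matrices algorithmically to locate the units of a non-negative network.

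Section 2 introduces the estimator and presents the oracle inequality, a minimax lower bound, the localization inequality, and the extension to weight decay. Section 3 discusses limitations. All proofs are in the appendix.

## 2 The non-negative network estimator and its properties

**Notations.** We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $z_+=\max(z,0)$. The data $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Population and sample averages are denoted by $P$ and $P_n$, and for a function $h$ we set $\|h\|^2=Ph^2$ and $\|h\|_n^2=P_nh^2$. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb E e^{\xi^2/t^2}\le2\}$. The letters $C$ and $c$ stand for positive absolute constants that may differ between occurrences, and $L=\log n$. "With high probability" means with probability at least $1-C/n$.

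A network of width $m$ is a function
$$
f_\mu(x)=\sum_{r=1}^m a_r\,(v_r\cdot x)_+,\qquad \mu=\sum_{r=1}^m a_r\delta_{v_r},
$$
where by homogeneity the $v_r$ are taken to be distinct unit vectors. Its total weight is $\|\mu\|_1=\sum_r|a_r|$. Let $\mathcal C_k$ be the set of networks of width at most $k$ with all $a_r\ge0$, and let $\mathcal C=\bigcup_k\mathcal C_k$, which is a convex cone. The risk and the training error are
$$
R(f)=\mathbb E\,(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .
$$

### 2.1 Non-negative least squares and adaptivity to the width

We study the estimator
$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal C}R_n(f).\tag{1}
$$
There are finitely many activation patterns on the sample, so the fitted vectors $(f(X_i))_{i\le n}$ form a polyhedral cone generated by single units. Hence a minimizer exists, and by Carathéodory's theorem there is one of width at most $n$. Any global minimizer at any fixed width $m\ge n$ therefore solves (1). Our first result covers all minimizers, as well as approximate ones.

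**Theorem 1 (Oracle inequality for non-negative networks).** *Let $X\sim N(0,\Sigma)$ for an arbitrary $\Sigma$, and assume $n\ge Cd$. Fix $1\le k\le n$ and $g\in\mathcal C_k$, and suppose that $\sigma=\|Y-g(X)\|_{\psi_2}$ is finite. Denote the optimization error of $f$ by $\mathrm{opt}(f)=R_n(f)-\min_{\mathcal C}R_n$. Then with high probability, every $f\in\mathcal C$ with $\mathrm{opt}(f)\le\sigma^2+\|g\|^2$ satisfies*
$$
R(f)\le R(g)+2\,\mathrm{opt}(f)+C\big(\sigma^2k+\|g\|^2\big)\frac{d\log^{11/2}n}{n}.\tag{2}
$$

No model for $Y$ given $X$ is assumed. The estimator does not involve $k$ or $g$, so (2) can be applied with whichever pair makes the right-hand side smallest. When the model is correct, it is enough to fit the data as well as the true network does.

**Corollary 1 (Teacher-student model).** *In the setting of Theorem 1, assume that $\mathbb E[Y\mid X]=g(X)$. Then with high probability, every $f\in\mathcal C$ with $R_n(f)\le R_n(g)$ satisfies*
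$$
\|f-g\|^2\le C\big(\sigma^2k+\|g\|^2\big)\frac{d\log^{11/2}n}{n}.
$$
*In particular, this holds simultaneously for all minimizers of $R_n$ over $\mathcal C_m$ and all $m\ge k$.*

The next result shows that knowing $k$ would improve the leading term only by logarithmic factors.

**Theorem 2 (Minimax lower bound).** *Let $X\sim N(0,I_d)$ and $Y=g(X)+\xi$, with $\xi\sim N(0,\sigma^2)$ independent of $X$. Let $M>0$, $d\ge2$, $k\le e^{d/48}$ and $n\ge(\sigma/M)^2k^2d\log(ek)$. Then for every estimator $\tilde f$ there is a $g\in\mathcal C_k$ of total weight $M$ such that*
$$
\mathbb E\|\tilde f-g\|^2\ge \frac{c\,\sigma^2kd}{n\log^{3/2}(ek)}.
$$

Here $M/\sqrt{2\pi}\le\|g\|\le M/\sqrt2$, so the two bounds match up to logarithms whenever $M^2\le C\sigma^2k$.

**Example 1.** Take $\Sigma=I_d$ and $k$ orthogonal units, each with weight $\sigma/\sqrt k$. The signal and the noise then have comparable variances, and $M=\sigma\sqrt k$. Ignore logarithms and let $n\ge kd$. Combining the weight bound of Gamarnik et al. (2021) with the optimistic rates of Srebro et al. (2010) gives an error of order
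$$
\sigma M\sqrt{d/n}+M^2d/n\approx\sigma^2\sqrt{kd/n}.
$$
Corollary 1 gives $\sigma^2kd/n$. The sample size that guarantees error $\epsilon\sigma^2$ drops from $kd/\epsilon^2$ to $kd/\epsilon$.

**Example 2.** Let $\Sigma=I_d$, and let the regression function be an infinite network $f_0=\sum_{j\ge1}a_j(w_j\cdot x)_+$ with arbitrary unit vectors $w_j$ and $0\le a_j\le j^{-\alpha}$, where $\alpha>1$. Suppose the noise has sub-Gaussian norm at most one. Keep the first $k$ units, and replace the others by $k$ units sampled in proportion to their weights. This produces a $g\in\mathcal C_{2k}$ with the same total weight and $\|g-f_0\|^2\le C_\alpha k^{1-2\alpha}$. If $\gamma=dL^{11/2}/n\le1$, taking $k=\lceil\gamma^{-1/(2\alpha)}\rceil$ in (2) yields
$$
\|\hat f-f_0\|^2\le C_\alpha\,\gamma^{1-1/(2\alpha)}
$$
with high probability. The same estimator thus moves from the slow rate to the parametric rate as the weights decay faster.

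### 2.2 Why the sign constraint helps: Localization without separation

From now on $X\sim N(0,I_d)$. A standard way to analyze least squares over a cone is to bound the correlation with the noise by the sum of the coefficients times the largest correlation with a normalized generator. When the generators are positively correlated, that sum is controlled by the norm of the fit (Slawski and Hein, 2013; Li and Le, 2021). For networks, the corresponding fact is
$$
\|\mu\|_1=\sqrt{2\pi}\,Pf_\mu\qquad\text{for }\mu\ge0.\tag{3}
$$
This would suffice if $g=0$. In general, however, the error $h=f_\mu-g$ does not lie in the cone, and its coefficients need not be small when $\|h\|$ is small.

To deal with this, write $g=f_\nu$ with $\nu=\sum_{j=1}^kb_j\delta_{w_j}$, and let
$$
\rho(v)=\min_{j}\sqrt{1-(v\cdot w_j)^2},\qquad J(\mu)=\int\rho(v)^{3/2}\,d|\mu|(v).
$$
For a unit vector $v$, let $w(v)$ be a closest point of $\{\pm w_1,\dots,\pm w_k\}$. As in Zhou et al. (2021), we split each unit into a linearization and a remainder:
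$$
(v\cdot x)_+=(v\cdot x)\mathbf 1\{w(v)\cdot x>0\}+r_v(x).\tag{4}
$$
The first terms, and $g$ itself, lie in a fixed linear space of dimension at most $2kd$. The remainder is supported on a double wedge of angle $\theta=\arcsin\rho(v)$, and polar coordinates give
$$
\|r_v\|^2=\frac2\pi\int_0^\theta\sin^2\phi\,d\phi\le\rho(v)^3.\tag{5}
$$
Thus $J(\mu)$ plays the role of the sum of the coefficients of the normalized remainders, and we need to bound it in terms of $\|h\|$.

We state the bound for arbitrary signs, since this costs no extra work. Let $W_+=\{w_j:b_j\ge0\}$ and $W_-=\{w_j:b_j<0\}$, and define
$$
\Delta=\min_{w\in W_+,\,w'\in W_-}\sqrt{1-(w\cdot w')^2},
$$
with $\Delta=1$ if either set is empty. Angles between units of the same sign do not enter $\Delta$.

**Theorem 3 (Localization).** *Assume $\Delta>0$ and $0<\eta\le1/4$. For any network $f_\mu$, put $h=f_\mu-f_\nu$, $\Gamma=\|\mu\|_1-\|\nu\|_1$ and*
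$$
\Psi=\eta\big(\|\mu\|_1+\|\nu\|_1\big)+\sqrt k\,\Delta^{-3/2}\log^{5/4}(k/\eta^2)\,\|h\|.
$$
*Then*
$$
J(\mu)\le C(\Gamma_++\Psi),\qquad -\Gamma\le C\Psi.\tag{6}
$$
*If $\mu$ and $\nu$ are non-negative, then $\Delta=1$ and $J(\mu)\le C\Psi$.*

The constants do not depend on the dimension. The last statement is where the sign constraint replaces a penalty: by (3), the excess weight $\Gamma$ is at most $\sqrt{2\pi}\|h\|$.

### 2.3 Beyond non-negative weights: Weight decay

When both signs are allowed, the excess weight must be controlled explicitly. After each unit is optimally rescaled, weight decay on both layers is equivalent to a penalty on the total weight (Neyshabur et al., 2015). We therefore consider
$$
F_\lambda(\mu)=R_n(f_\mu)+\lambda\|\mu\|_1,\qquad\lambda>0 .
$$

**Theorem 4 (Weight decay with arbitrary signs).** *Let $Y=g(X)+\xi$, where $\mathbb E[\xi\mid X]=0$, $\|\xi\|_{\psi_2}\le\sigma$, and $g=f_\nu$ has $k\le n$ units with $\Delta>0$. Assume $n\ge CdL^4$ and $\lambda\ge C_1\sigma\sqrt{dL^3/n}$ for a sufficiently large absolute constant $C_1$. Then with high probability, every network of any width with $F_\lambda(\mu)\le F_\lambda(\nu)$ satisfies*
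$$
\|f_\mu-g\|^2\le C\left(\frac{\lambda^2kL^{5/2}}{\Delta^3}+\frac{\|\nu\|_1^2\,dL^5}{n}\right).
$$

At the smallest permitted $\lambda$, the first term is of order $\sigma^2kdL^{11/2}/(n\Delta^3)$. Units of the same sign may therefore cluster at no cost. Units of opposite signs behave differently.

**Proposition 1.** *Let $d\ge2$, let $\xi$, $n$ and $\lambda$ be as in Theorem 4, and assume $\lambda\le1$. There is a network $g$ with two units of weights $1$ and $-1$, and with $c\lambda\le\Delta^3\le C\lambda$, for which the following holds with probability at least $0.9-C/n$. For every $m\ge2$, every minimizer of $F_\lambda$ over networks of width $m$ satisfies $\|f_\mu-g\|^2\ge c\lambda$.*

In this example $\lambda^2/\Delta^3$ is of order $\lambda$, so the first term in Theorem 4 is attained up to logarithms. A single pair of nearly canceling units returns weight decay to the slow rate.

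### 2.4 Choice of width and other practical considerations

For non-negative networks, our results remove the statistical reason to tune the width. A width of $n$ always suffices, and increasing it does not weaken the bounds. The noise level and the input covariance need not be estimated.

The guarantees are uniform over networks, so they apply to any training algorithm that reaches the stated training error. The constraint may even hold without being imposed. Gradient flow on the unnormalized parameters conserves $a_r^2-|v_r|^2$ (Du et al., 2018), so output weights initialized with $a_r>|v_r|$ stay positive. In the teacher-student model, Corollary 1 then applies at all times after the training error falls to $R_n(g)$, with no early stopping. We do not prove that gradient flow reaches this level, and we make no claim that (1) can be solved in polynomial time.

## 3 Discussion

We have shown that non-negative output weights make an arbitrarily wide two-layer ReLU network compete with every narrow non-negative network at the parametric rate. The reason is geometric: a non-negative network can be close to a narrow one only if it places its weight near the narrow network's units.

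Several questions remain. The power of $\log n$ is unlikely to be optimal, and we have no matching lower bound for the term $\|g\|^2d/n$, which dominates when the noise is very small. The localization inequality uses the Hermite expansion of a unit without bias, so biases and general input distributions would need different test functions. It would also be interesting to know whether deeper sign-constrained networks adapt in the same way.

## Appendix A: Localization

We use the Hermite expansion of the ReLU (see, e.g., Ge et al., 2018). For unit vectors $v,v'$,
$$
\mathbb E\,(v\cdot X)_+(v'\cdot X)_+=\sum_{\ell\ge0}c_\ell^2\,(v\cdot v')^\ell,\qquad c_{2s}^2=\frac{4^{-s}\binom{2s}{s}}{2\pi(2s-1)^2}\ge\frac1{16\pi s^{5/2}}\quad(s\ge1).
$$
Integrate in both variables against $\mu-\nu$. The term of degree $\ell$ becomes $c_\ell^2\|\int v^{\otimes\ell}d(\mu-\nu)\|_F^2\ge0$. Hence $h=f_\mu-f_\nu$ satisfies
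$$
\sum_{s\ge1}s^{-5/2}m_s^2\le16\pi\|h\|^2,\qquad m_s:=\Big\|\int v^{\otimes2s}\,d(\mu-\nu)\Big\|_F.\tag{7}
$$

*Proof of Theorem 3.* Let $\Lambda=\log(k/\eta^2)>1$ and $s_0=\lceil\Lambda/\Delta^2\rceil$.

**Step 1: a test function of each degree.** Fix an integer $s\ge s_0$ and $W\in\{W_+,W_-\}$. Let $\Phi$ be the matrix with columns $w^{\otimes s}$, $w\in W$, and define
$$
G=\Phi^T\Phi,\qquad Q_W=\Phi(G+\eta I)^{-1}\Phi^T,\qquad p_W(v)=\langle v^{\otimes s},Q_Wv^{\otimes s}\rangle,
$$
with $Q_W=0$ if $W$ is empty. We need three properties.

1. The eigenvalues of $Q_W$ lie in $[0,1]$ and its rank is at most $|W|$. Hence $0\le p_W\le1$ on the unit sphere and $\|Q_W\|_F^2\le|W|$.
2. For $w\in W$, the value $p_W(w)$ is a diagonal entry of $G(G+\eta I)^{-1}G=G-\eta G(G+\eta I)^{-1}$. Since $G$ has unit diagonal, $p_W(w)\ge1-\eta$.
3. If $1-(v\cdot w)^2\ge\Lambda/s$ for all $w\in W$, then
$$
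p_W(v)\le\eta^{-1}\sum_{w\in W}(v\cdot w)^{2s}\le k\eta^{-1}e^{-\Lambda}=\eta .
$$

Put $p=p_{W_+}-p_{W_-}$ and $A_s=\{v:\rho(v)^2\ge\Lambda/s\}$. Then $|p|\le1$ everywhere and $|p|\le\eta$ on $A_s$. Since $\Delta^2\ge\Lambda/s$, we also have $b_jp(w_j)\ge(1-2\eta)|b_j|$ for every $j$. Therefore
$$
\int p\,d\nu\ge(1-2\eta)\|\nu\|_1,\qquad\int p\,d\mu\le\|\mu\|_1-\tfrac34|\mu|(A_s).
$$
Both $Q_{W_+}$ and $Q_{W_-}$ are positive semidefinite, so $\|Q_{W_+}-Q_{W_-}\|_F^2\le k$. By the Cauchy–Schwarz inequality, $|\int p\,d(\mu-\nu)|\le\sqrt k\,m_s$. It follows that
$$
\tfrac34|\mu|(A_s)\le\Gamma+2\eta\|\nu\|_1+\sqrt k\,m_s\qquad\text{for all }s\ge s_0.\tag{8}
$$

**Step 2: units with $\rho(v)\ge\Delta$.** By (7), some $s$ with $s_0\le s<2s_0$ satisfies
$$
m_s\le Cs_0^{3/4}\|h\|\le C\Lambda^{3/4}\Delta^{-3/2}\|h\|.
$$
Since $\{\rho\ge\Delta\}\subset A_s$, inequality (8) gives
$$
0\le\tfrac34|\mu|\{\rho\ge\Delta\}\le\Gamma+C\Psi .
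$$
This proves the second inequality in (6). As $\rho\le1$, it also bounds the contribution of these units to $J(\mu)$.

**Step 3: units with $\eta\le\rho(v)<\Delta$.** Multiply (8) by $\Lambda^{3/4}s^{-7/4}$ and sum over $s_0\le s\le4\Lambda/\eta^2$. For $v$ in the present range, let $a=\lceil\Lambda/\rho(v)^2\rceil$. Then $s_0\le a\le2\Lambda/\rho(v)^2\le2\Lambda/\eta^2$, and $v\in A_s$ for all $s\ge a$. The total multiplier received by $v$ on the left is thus at least
$$
\Lambda^{3/4}\sum_{s=a}^{2a-1}s^{-7/4}\ge c(\Lambda/a)^{3/4}\ge c\rho(v)^{3/2}.
$$
On the right, the multipliers sum to at most $C$, because $s_0\ge\Lambda$. For the same reason, $\sum1/s\le1+\log(4/\eta^2)\le C\Lambda$ over this range. Hence by (7),
$$
\sum s^{-7/4}m_s\le\Big(\sum s^{-1}\Big)^{1/2}\Big(\sum s^{-5/2}m_s^2\Big)^{1/2}\le C\Lambda^{1/2}\|h\| .
$$
These units therefore contribute at most $C(\Gamma_++\eta\|\nu\|_1+\sqrt k\Lambda^{5/4}\|h\|)$ to $J(\mu)$.

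The units with $\rho(v)<\eta$ contribute at most $\eta\|\mu\|_1$, which completes the proof of (6). If $\mu,\nu\ge0$, then (3) gives $\Gamma=\sqrt{2\pi}\,Ph\le C\Psi$, and the last claim follows. ∎

## Appendix B: Uniform deviation bounds

Throughout this appendix $X\sim N(0,I_d)$, $n\ge Cd$, and the $\varepsilon_i$ are independent random signs. Besides Dudley's entropy bound and symmetrization in expectation, we use the following standard results. For a class of functions $F$, write $U=\sup_F|(P_n-P)F|$.

**(T1)** (Bousquet, 2002.) If $|F|\le K$ and $PF^2\le V$ for all $F$, then with high probability $U\le2\mathbb EU+C(\sqrt{VL/n}+KL/n)$.

**(T2)** (van der Vaart and Wellner, 1996, Lemma 2.3.7.) If $\mathbb P(|(P_n-P)F|\ge t/2)\le1/2$ for all $F$, then $\mathbb P(U>t)\le4\,\mathbb P(\sup_F|P_n\varepsilon F|>t/4)$.

**(T3)** (Boucheron et al., 2005, Theorem 5.1.) If a class of sets has at most $N$ traces on any $2n$ points, then with high probability all of its members $A$ satisfy $P_n(A)\le2P(A)+C(\log N+L)/n$.

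We also need one fact about the design. The operator norm of a $j\times d$ standard Gaussian matrix exceeds $\sqrt j+\sqrt d+\sqrt{12jL}$ with probability at most $n^{-6j}$. By a union bound over subsets, with high probability
$$
\sum_{i\in I}(u\cdot X_i)^2\le40\,(d+|I|L)\qquad\text{for all }I\subset\{1,\dots,n\}\text{ and all unit vectors }u.\tag{9}
$$

The first lemma compares the empirical and population norms. It is of the same type as the optimistic bounds of Srebro et al. (2010), and its proof follows the chaining argument of Rudelson and Vershynin (2008).

**Lemma 1.** *With high probability, every network $h=f_\omega$, with arbitrary signs, satisfies*
$$
\big|\|h\|_n^2-\|h\|^2\big|\le\frac{\|h\|^2}{16}+C\|\omega\|_1^2\,\frac{dL^5}{n}.
$$

*Proof.* By homogeneity it suffices to treat $\|\omega\|_1\le1$, with $C\kappa^2$ as the last term, where $\kappa=\sqrt{dL^5/n}$. Let $\tau=\sqrt{80L}$, and let $\bar h$ be the network $h$ with its activation replaced by $\min(z_+,\tau)$.

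For a unit vector $v$, apply (9) to $I=\{i:v\cdot X_i>\tau\}$. This gives $80L|I|\le40(d+|I|L)$, so $|I|L\le d$ and $\sum_{i\in I}(v\cdot X_i)^2\le80d$. The triangle inequality and the Gaussian tail bound then yield
$$
\|h-\bar h\|_n+\|h-\bar h\|\le C\sqrt{d/n}.\tag{10}
$$

Next we cover the clipped networks in the maximum norm on an arbitrary fixed sample. Let $1/n\le u\le\tau$. The function $\bar h$ is the expectation of a random function that is either zero or a signed clipped unit. By Hoeffding's inequality and a union bound over the sample, some average of $N=\lceil8\tau^2\log(4n)/u^2\rceil$ such functions is within $u/2$ of $\bar h$ at every $X_i$.

Round the values of each unit down to multiples of $u/2$. The rounded vector is determined by the signs of at most $2n\tau/u$ affine functions of $v$, so it takes at most $e^{CdL}$ values. The logarithm of the covering number at radius $u$ is therefore at most $CNdL\le CdL^3/u^2$.

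For $r>0$, take suprema over the class $\{\bar h:\|\omega\|_1\le1,\ \|\bar h\|\le r\}$, and set
$$
U=\sup|(P_n-P)\bar h^2|,\qquad A=\sup\|\bar h\|_n .
$$
Two members of this class satisfy $\|\bar h_1^2-\bar h_2^2\|_n\le2A\max_i|\bar h_1(X_i)-\bar h_2(X_i)|$. Dudley's bound gives
$$
\mathbb E_\varepsilon\sup|P_n\varepsilon\bar h^2|\le CA\Big(\frac1n+\frac1{\sqrt n}\int_{1/n}^\tau\frac{\sqrt{dL^3}}{u}\,du\Big)\le CA\kappa .
$$
Since $A^2\le r^2+U$, symmetrization gives $\mathbb EU\le C\kappa\sqrt{r^2+\mathbb EU}$, and so $\mathbb EU\le C(\kappa r+\kappa^2)$. By (T1) with $K=\tau^2$ and $V=\tau^2r^2$, the same bound holds for $U$ with high probability.

Choose $r$ to be a large constant multiple of $\kappa$, so that $U\le r^2/100$. Any $\bar h$ with $\|\bar h\|>r$ can be scaled down to have norm $r$. Thus for all $\|\omega\|_1\le1$,
$$
\big|\|\bar h\|_n^2-\|\bar h\|^2\big|\le\tfrac1{100}\max(\|\bar h\|^2,r^2),
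$$
which implies $\big|\|\bar h\|_n-\|\bar h\|\big|\le\|\bar h\|/100+r$. By (10), $\big|\|h\|_n-\|h\|\big|\le\|h\|/100+C\kappa$. The claim follows from $|a^2-b^2|\le2b|a-b|+|a-b|^2$. ∎

The second lemma bounds the correlation with the noise. Its projection step is familiar from the analysis of correlated designs (Slawski and Hein, 2013; Dalalyan et al., 2017).

**Lemma 2.** *Let $g=f_\nu$ have $k\le n$ units and $\|\nu\|_1\le M$. Let $(X_i,\xi_i)$ be independent copies of a pair $(X,\xi)$ with $\|\xi\|_{\psi_2}\le\sigma$, where $\xi$ may depend on $X$. With high probability, for all $\mu$ with $\|\mu\|_1\le M$, the function $h=f_\mu-g$ satisfies $|(P_n-P)\xi h|\le C\,T(\mu)$, where*
$$
T(\mu)=\sigma\left(\|h\|\sqrt{\frac{kdL^2}{n}}+J(\mu)\sqrt{\frac{dL^3}{n}}+\frac{M\sqrt k\,dL^{7/2}}{n}\right).
$$

*Proof.* We may assume $\sigma,M>0$.

**Step 1: symmetrization.** We have $\|h(X)\|_{\psi_2}\le CM$. Splitting according to whether $|\xi|\le C\sigma\sqrt L$ and using Hölder's inequality gives
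$$
P\xi^2h^2\le C\sigma^2L\|h\|^2+C\sigma^2M^2/n\le Cn\,T(\mu)^2 .
$$
By Chebyshev's inequality, (T2) applies to the functions $\xi h/T(\mu)$ with a large constant $t$. It therefore suffices to show that with high probability $|P_n\varepsilon\xi h|\le C\,T(\mu)$ for all $\mu$.

**Step 2: the remainders on the sample.** The remainder in (4) is
$$
r_v(x)=(v\cdot x)\big(\mathbf 1\{v\cdot x>0\}-\mathbf 1\{w\cdot x>0\}\big),\qquad w=w(v).
$$
Write $\rho=\rho(v)$. If $\rho=0$, then $r_v=0$. Otherwise $v=\sqrt{1-\rho^2}\,w+\rho u$ for a unit vector $u$.

Let $D$ be the set on which the two indicators differ, so that $P(D)=\arcsin(\rho)/\pi\le\rho/2$. On $D$ we have $(v\cdot x)(w\cdot x)\le0$, and hence $|r_v(x)|\le\rho|u\cdot x|$. Symmetric differences of two homogeneous halfspaces have at most $(2n+1)^{2d}$ traces on $2n$ points. By (T3), with high probability every such $D$ contains at most $n\rho+CdL$ sample points. Applying (9) to these points gives $n\|r_v\|_n^2\le C\rho^2(n\rho L+dL^2)$ for all $v$. Consequently,
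$$
\int\|r_v\|_n\,d|\mu|\le C\Big(J(\mu)\sqrt L+ML\sqrt{d/n}\Big).\tag{11}
$$

**Step 3: projection.** Condition on the data, assuming (11), the conclusion of Lemma 1, and $\max_i|\xi_i|\le K:=C\sigma\sqrt L$. These all hold with high probability. Identify each function with its vector of values on the sample, and let $\zeta=(\varepsilon_i\xi_i)_{i\le n}$.

Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the span of the $2kd$ functions $x_l\mathbf 1\{\pm w_j\cdot x>0\}$. By (4), $h-\int r_v\,d\mu$ lies in this span, so
$$
\langle\zeta,h\rangle=\langle\Pi\zeta,h\rangle+\int\langle\zeta,(I-\Pi)r_v\rangle\,d\mu .\tag{12}
$$
Once $w(v)$ and the pattern $(\mathbf 1\{v\cdot X_i>0\})_{i\le n}$ are fixed, the vector $r_v$ is linear in $v$. Thus all the $r_v$ lie in a union of at most $2k(n+1)^d$ subspaces of dimension at most $d$, none of which depends on $\varepsilon$.

For each fixed $z$ with $|z|\le1$, Hoeffding's inequality gives $\mathbb P_\varepsilon(|\langle\zeta,z\rangle|>Kt)\le2e^{-t^2/2}$. Apply this to a $1/2$-net of the unit sphere of the range of $\Pi$, and to the images under $I-\Pi$ of $1/2$-nets of the unit spheres of those subspaces. A net in dimension $q$ needs at most $5^q$ points. By a union bound, with high probability
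$$
|\Pi\zeta|\le CK\sqrt{kdL},\qquad|\langle\zeta,(I-\Pi)r_v\rangle|\le CK\sqrt{dL}\cdot\sqrt n\,\|r_v\|_n\quad\text{for all }v .
$$
Substituting these bounds and (11) into (12), we obtain
$$
|P_n\varepsilon\xi h|\le C\sigma\left(\|h\|_n\sqrt{\frac{kdL^2}{n}}+J(\mu)\sqrt{\frac{dL^3}{n}}+\frac{MdL^2}{n}\right).
$$
Finally, Lemma 1 gives $\|h\|_n\le2\|h\|+CM\sqrt{dL^5/n}$, so the right-hand side is at most $C\,T(\mu)$. ∎

## Appendix C: Non-negative least squares

*Proof of Theorem 1 and Corollary 1.* The classes $\mathcal C_k$ are invariant under invertible linear changes of the input. After restricting to the range of $\Sigma$, we may therefore assume $\Sigma=I_d$. By the uniform law of large numbers for halfspaces and $n\ge Cd$, with high probability $P_n\{v\cdot X>1\}\ge1/10$ for all unit vectors $v$. On this event,
$$
\|\mu\|_1\le10\,P_nf_\mu\qquad\text{for all }\mu\ge0.\tag{13}
$$
If $\sigma=\|g\|=0$, then (13) forces $f=0$ and there is nothing to prove. Otherwise rescale so that $\sigma+\|g\|=1$. Write $g=f_\nu$, $f=f_\mu$, $h=f-g$ and $\xi=Y-g(X)$.

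We first bound the total weight, as in Gamarnik et al. (2021). By Chebyshev's inequality, $\|\xi\|_n\le2$ and $P_ng\le2$ with high probability. Every $f$ considered in the theorem or the corollary has $R_n(f)\le R_n(g)+1$. Hence $\|h\|_n\le2\|\xi\|_n+1\le5$, and (13) gives $\|\mu\|_1\le70$. Also $\|\nu\|_1\le\sqrt{2\pi}$ by (3).

Theorem 3 with $\eta=1/n$ now yields
$$
J(\mu)\le C\big(1/n+\sqrt k\,L^{5/4}\|h\|\big).
$$
Insert this in Lemma 2 with $M=70$ to get
$$
|(P_n-P)\xi h|\le C\sigma\|h\|\sqrt{\frac{kdL^{11/2}}{n}}+\frac{C\sigma\sqrt k\,dL^{7/2}}{n}.
$$
Together with Lemma 1, this shows that with high probability, for all such $f$,
$$
\max\Big\{\big|\|h\|_n^2-\|h\|^2\big|,\ |(P_n-P)\xi h|\Big\}\le E:=\frac{\|h\|^2}{16}+e_n,\qquad e_n=C(\sigma^2k+1)\frac{dL^{11/2}}{n}.
$$
Since $1\le2(\sigma^2+\|g\|^2)$, the quantity $e_n$ has the order claimed in (2).

We have $R(f)-R(g)=\|h\|^2-2P\xi h$, and the analogous identity holds for $R_n$. Therefore
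$$
R(f)-R(g)\le R_n(f)-R_n(g)+3E.\tag{14}
$$
In the setting of Corollary 1, the left-hand side equals $\|h\|^2$ and $R_n(f)\le R_n(g)$. Hence $\|h\|^2\le4e_n$, which proves the corollary.

For the theorem, note that $(f+g)/2\in\mathcal C$. Thus
$$
R_n(f)-\mathrm{opt}(f)\le R_n\Big(\frac{f+g}2\Big)=\frac{R_n(f)+R_n(g)}2-\frac{\|h\|_n^2}4,
$$
and so $R_n(f)-R_n(g)\le2\,\mathrm{opt}(f)-\|h\|^2/2+E/2$. By (14),
$$
R(f)-R(g)\le2\,\mathrm{opt}(f)-\frac{\|h\|^2}2+\frac72E\le2\,\mathrm{opt}(f)+\frac72e_n .\qquad∎
$$

*Proof of Theorem 2.* Let $q=\lfloor d/2\rfloor\ge d/3$. Two independent uniform elements of $\{\pm q^{-1/2}\}^q$ have inner product larger than $1/2$ in absolute value with probability at most $2e^{-q/8}$. Since $k\le e^{q/16}$, there are unit vectors $z_1,\dots,z_k\in\mathbb R^q$ with $|z_i\cdot z_j|\le1/2$ for $i\ne j$.

Let $\ell$ be the smallest even integer with $2^{\ell-1}\ge2k$. Then $\ell\le4\log(ek)$, and by diagonal dominance the Gram matrix of the tensors $z_j^{\otimes(\ell-1)}$ has smallest eigenvalue at least $1/2$.

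Put $t^2=\sigma^2k^2q/(4M^2n)$. The assumption on $n$ gives $t^2\ell\le1/2$. For a sign matrix $S\in\{\pm1\}^{k\times q}$ with rows $S_j$, define
$$
w_j^S=\Big(\sqrt{1-t^2}\,z_j,\ \frac{t}{\sqrt q}S_j\Big),\qquad g_S(x)=\frac Mk\sum_{j=1}^k(w_j^S\cdot x)_+,
$$
appending a zero coordinate if $d$ is odd. If $S$ and $S'$ differ in one entry, then $\|g_S-g_{S'}\|^2\le4M^2t^2/(k^2q)=\sigma^2/n$. The Kullback–Leibler divergence between the two laws of the sample is then at most $1/2$.

Now let $S$ and $S'$ differ in $H$ entries, and consider the tensor $\frac Mk\sum_j\big((w_j^S)^{\otimes\ell}-(w_j^{S'})^{\otimes\ell}\big)$. It has $\ell$ disjoint blocks in which exactly one index belongs to the second copy of $\mathbb R^q$. Up to a permutation of the factors, each block equals
$$
\frac{Mt}{k\sqrt q}(1-t^2)^{(\ell-1)/2}\sum_jz_j^{\otimes(\ell-1)}\otimes(S_j-S'_j).
$$
Since $(1-t^2)^{\ell-1}\ge1/2$, the squared norm of each block is at least $\frac{\sigma^2}{4n}\cdot\frac12\cdot\frac12\cdot4H=\sigma^2H/(4n)$. By (7),
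$$
\|g_S-g_{S'}\|^2\ge c\,\ell^{-3/2}\sigma^2H/n .
$$
By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), when neighboring laws have divergence at most $1/2$, every estimator of $S$ has expected Hamming error at least $ckq$ for some $S$. Apply this to the matrix $\tilde S$ for which $g_{\tilde S}$ is closest to $\tilde f$. Since $\|g_{\tilde S}-g_S\|\le2\|\tilde f-g_S\|$, the result follows. ∎

## Appendix D: Weight decay

*Proof of Theorem 4.* Here $P\xi h=0$ for every network $h$. First apply Lemma 2 to the zero function, viewed as a single unit of weight zero, with $M=1$ and $\mu=\delta_v$. Since $n\ge dL^4$, with high probability
$$
\sup_{|v|=1}|P_n\,\xi\,(v\cdot X)_+|\le C\sigma\sqrt{dL^3/n}\le\lambda/8.\tag{15}
$$
Let $M=\|\nu\|_1$, $h=f_\mu-g$ and $\Gamma=\|\mu\|_1-M$. The condition $F_\lambda(\mu)\le F_\lambda(\nu)$ reads
$$
\|h\|_n^2+\lambda\Gamma\le2P_n\xi h.\tag{16}
$$
By (15), the right-hand side is at most $\lambda(\|\mu\|_1+M)/4$, so $\|\mu\|_1\le2M$.

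Now apply Lemma 2 to $g$ with weight bound $2M$, and Theorem 3 with $\eta=1/n$. If $C_1$ is large enough, the first inequality in (6) gives
$$
2P_n\xi h\le\lambda(\Gamma_++\Psi)+\lambda\sqrt k\,\|h\|+\lambda\sqrt k\,M\sqrt{dL^4/n}.
$$
The second inequality in (6) gives $\Gamma_+-\Gamma\le C\Psi$. Moreover, $\Psi\le3M/n+C\sqrt k\,\Delta^{-3/2}L^{5/4}\|h\|$. Substituting into (16),
$$
\|h\|_n^2\le C\lambda\sqrt k\,\Delta^{-3/2}L^{5/4}\|h\|+C\big(\lambda^2k+M^2dL^4/n\big).
$$
By Lemma 1, the left-hand side is at least $\frac{15}{16}\|h\|^2-CM^2dL^5/n$. Solving the resulting quadratic inequality for $\|h\|$ completes the proof. ∎

*Proof of Proposition 1.* For $0<t<1$, let
$$
g_t(x)=\big(\sqrt{1-t^2}\,x_1+tx_2\big)_+-\big(\sqrt{1-t^2}\,x_1-tx_2\big)_+ .
$$
Linearizing both units at the first coordinate vector, as in (4) and (5), gives
$$
\|g_t-2tx_2\mathbf 1\{x_1>0\}\|\le2t^{3/2}.
$$
Choose $t$ with $t^3=\lambda/2880$, and set $g=g_t$. Its separation is $\Delta=2t\sqrt{1-t^2}\in[t,2t]$.

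The two-unit network $f_0=g_{4t}/4$ has total weight $1/2$ and satisfies $\|f_0-g\|\le6t^{3/2}$. By Markov's inequality, $\|f_0-g\|_n^2\le360t^3=\lambda/8$ with probability at least $0.9$. On this event and (15), comparing a minimizer $f_\mu$ with $f_0$ gives
$$
\lambda\|\mu\|_1\le\frac\lambda2+\|f_0-g\|_n^2+2P_n\xi(f_\mu-f_0)\le\frac{5\lambda}8+\frac\lambda4\Big(\|\mu\|_1+\frac12\Big).
$$
Hence $\|\mu\|_1\le1$. Since $g$ has total weight $2$, we get $-\Gamma\ge1$.

Apply the second inequality in (6) with $k=2$ and with $\eta$ a sufficiently small absolute constant. This gives $1\le\frac12+C\Delta^{-3/2}\|f_\mu-g\|$, and therefore $\|f_\mu-g\|^2\ge c\Delta^3\ge c\lambda$. ∎
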